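# Nonlinear master memory function for weakly driven delay-based reservoir computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the nonlinear memory of a weakly driven single-variable delay reservoir grows with the number $N$ of virtual nodes. We assume a node separation comparable to the response time, a delay comparable to the clock cycle, positive feedback at least $N^{-2}$ below threshold, and a regularization no smaller than a negative power of $N$. For each degree $d$ we give an explicit function $\mathcal M_d$ of the linearization, the delay and the clock cycle. Up to a factor $N^{o(1)}$, it bounds the capacity of degree $d$ for every mask and every smooth nonlinearity. Centered random masks attain the bound if the quadratic nonlinearity is nondegenerate, the input is small enough, and the regularization lies below the response of order $d$. Under these conditions, the capacity close to the instability has order $N^{1-3^{-d}}$ for non-resonant delays and $N^{1-2^{-d}}$ for rational ratios of delay and clock cycle. It falls to $N^{o(1)}$ when such a delay is shortened by one response time.

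**Keywords:** Reservoir Computing, Delay Equations, Nonlinear Memory Capacity

## 1 Introduction

A reservoir computer drives a fixed dynamical system with a signal and trains only a linear readout [1, 2]. In the delay-based version [3], the system is one node with a feedback loop. Its state is sampled $N$ times per input, and the samples serve as virtual nodes.

The standard task-independent description of such a machine is the sequence of capacities $\mathrm{MC}^1,\mathrm{MC}^2,\dots$ of Dambre et al. [4]. Here $\mathrm{MC}^d$ counts the orthogonal polynomials of degree $d$ in the past inputs that the readout can reproduce. The capacities sum to at most $N$.

Köster, Yanchuk and Lüdge [5] showed that, for small inputs, $\mathrm{MC}^1$ is given by a master memory function (MMF) that depends on the dynamics only through its linearization. Their function is a matrix expression, evaluated numerically. They left the nonlinear capacities as an open question.

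The closest other analytic work is that of Grigoryeva et al. [6, 7]. It gives capacity formulas for an approximate model that is linear in the state and nonlinear in the input. Stelzer et al. [8] explained semi-analytically why linear memory is lost near rational ratios of delay and clock cycle, and related the position of the losses to the drift in delay systems. Nonlinear capacities and their resonances were computed numerically in [9, 10]. For linear networks without regularization, the capacity is a rank [11], which is generically maximal but badly conditioned [12]. The control-theoretic framework of [13] lists a quantitative analysis of memory capacity among its open directions.

Here we construct a master memory function for every degree, for the full nonlinear delay equation with weak input and positive feedback. It is accurate up to factors $N^{o(1)}$. The upper bound holds for all masks. The lower bound requires a centered random mask, a nondegenerate nonlinearity, and further smallness of the input and the regularization. A linear reservoir has no nonlinear capacity, yet under these conditions the linearization fixes the growth exponent of every nonlinear capacity. The best exponents are $2/3,\ 8/9,\ 26/27,\dots$

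The mechanism is as follows. Each input leaves an echo of the mask in the loop, and after $n$ round trips this echo is blurred over a width $\sqrt n$. A window of length $\rho$ resolves $\rho/\sqrt n$ such patterns. It can therefore hold $n\approx\rho^{2/3}$ inputs, whose echoes vary on the scale $\rho^{1/3}$. The nonlinearity multiplies these echoes by the sharper echoes of more recent inputs, and the count repeats inside each subwindow. Every additional degree takes a cube root of the resolution.

Three tools are borrowed: the description of a long delay by drift and diffusion [14, 15], Volterra expansions [16], and the low-rank approximation of smooth kernels by local polynomials, as in multipole methods [17].

Sections 2 and 3 define the reservoir and its capacities. Section 4 states the main theorem and derives the scaling laws, and Sec. 5 discusses their limits. The theorem is proved in the appendices.

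## 2 Time-Delay based Reservoir Computing

Consider $\dot s=F(s(t),s(t-\tau),I(t))$ near an equilibrium, with linearization $\dot s=as(t)+bs(t-\tau)+cI(t)$. We assume $0<b<-a$ and $c\ne0$. Move the equilibrium to zero, measure time in units of the response time $1/|a|$, and rescale the input. The equation becomes

$$\dot s(t)=-s(t)+b\,s(t-\tau)+I(t)+H\big(s(t),s(t-\tau),I(t)\big),\qquad b=1-\delta. \tag{1}$$

The parameter $\delta$ is the distance to the instability. The function $H(x,y,I)$ is smooth on a fixed neighborhood of $0$, with $H(0)=0$ and $DH(0)=0$.

The clock cycle is $T=N\theta$. The mask $w(t)$ equals $w_i\in[-1,1]$ on $[(i-1)\theta,i\theta)$ for $i=1,\dots,N$, and vanishes outside $[0,T)$. Let $u_l$ be the input applied $l$ cycles ago. The $u_l$ are independent and uniform on $[-1,1]$, and

$$I(t)=\eta\sum_{l\ge0}u_l\,w(t+lT).$$

If $\eta/\delta^2$ is small, Eq. (1) has a unique solution on the whole line with $|s|\le2\eta/\delta$ (App. A). The readout vector is $\mathbf s=(s(\theta),\dots,s(N\theta))^T$.

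We let $N\to\infty$ under the standing assumptions

$$C_0^{-1}\le\theta\le C_0,\qquad C_0^{-1}\le\tau/T\le C_0,\qquad N^{-2}\le\delta<1, \tag{2}$$

with $C_0$ fixed. The function $H$ may depend on $N$, provided each of its derivatives is bounded uniformly in $N$.

## 3 Reservoir Computation Quantification

### 3.1 Memory Capacity

Let $\mathcal P_0,\mathcal P_1,\dots$ be the Legendre polynomials, orthonormal for the input distribution. A *task* of degree $d$ is a product $\psi=\prod_l\mathcal P_{d(l)}(u_l)$ with $\sum_l d(l)=d$. Put

$$\mathbf c_\psi=\mathbb E[\psi\,\mathbf s],\qquad \Sigma_d=\sum_{\deg\psi=d}\mathbf c_\psi\mathbf c_\psi^T,\qquad \Sigma=\sum_{d\ge1}\Sigma_d=\operatorname{Cov}(\mathbf s).$$

With infinitely many samples and Tikhonov parameter $\lambda>0$, the capacity of $\psi$ is $\mathbf c_\psi^T(\Sigma+\lambda)^{-1}\mathbf c_\psi$, as in [4, 5]. Equivalently, $\lambda$ is the variance of independent noise on each readout. Summing over tasks gives

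$$\mathrm{MC}^d=\operatorname{tr}\big[\Sigma_d(\Sigma+\lambda)^{-1}\big],\qquad \mathrm{MC}^{\rm tot}=\sum_{d\ge1}\mathrm{MC}^d.$$

### 3.2 Reservoir Systems

A lower bound needs some assumption on $H$. We call the reservoir *nondegenerate* if one of the following holds, with $|\beta|$ bounded away from zero.

- **(A)** The derivatives of $H$ at $0$ satisfy $H_{xx}+2H_{xy}+H_{yy}=\beta$.
- **(B)** $H=\beta xI+\delta\tilde H(x,y)$, where each derivative of $\tilde H$ is bounded uniformly in $N$.

Condition (A) is the generic case. It covers $\dot s=-s+f(s(t-\tau)+I)$ with $f''\neq0$ at the operating point.

Condition (B) covers both examples of [5] as they approach their bifurcations. Substitute $s=s^*(1+x)$ at the stable nontrivial equilibrium $s^*$. The Stuart–Landau reservoir $\dot s=(p+I+\gamma s^2)s+\alpha s(t-\tau)$ then has

$$H=xI-\tfrac\delta2(3x^2+x^3).$$

The Mackey–Glass reservoir $\dot s=(p+I)s+\alpha s(t-\tau)/(1+s(t-\tau))$ has

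$$H=xI-\delta\,\frac{by^2}{1+\delta y}.$$

## 4 Results

### 4.1 Analytic description of the nonlinear memory capacity

A signal needs the time $\tau_*=\tau+1$ for one round trip, which is $\tau+1/|a|$ in the original units. Write $\|x\|_*=\operatorname{dist}(x,\tau_*\mathbb Z)$. For real $n,\rho\ge1$ define

$$D(n)=\min\Big\{n,\ \min_{q\in\{1,2,\dots\}}\big(q+\sqrt n\,\|qT\|_*\big)\Big\},\qquad E(\rho)=D\big(\min\{\rho^2,\delta^{-1}\}\big). \tag{3}$$

The function $D(n)$ limits the number of distinguishable echoes of age about $n$, and $\delta^{-1}$ is their lifetime. Both $D$ and $E$ are continuous and nondecreasing, with $D(1)=E(1)=1$. Moreover, $D(xn)\le xD(n)$ for $x\ge1$. Hence

$$\rho_0=T,\qquad \rho_j\,E(\rho_j)=\rho_{j-1} \tag{4}$$

defines unique lengths $\rho_0\ge\rho_1\ge\dots\ge1$. The *nonlinear MMF* is

$$\mathcal M_d=\frac{T}{\rho_d}=\prod_{j=1}^dE(\rho_j). \tag{5}$$

It depends only on $\delta$, $\tau$ and $T$.

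**Theorem.** *Fix $d\ge1$, $A\ge1$ and $\varepsilon>0$. Assume the setting of Sec. 2, and let $\lambda\ge N^{-A}$ and $0<\eta\le N^{-1/A}\delta^2$. The following hold for all sufficiently large $N$.*

*(a) For every mask, $\mathrm{MC}^d\le N^{\varepsilon}\mathcal M_d$.*

*(b) Let the reservoir be nondegenerate. Let the $w_i$ be independent, with a fixed distribution on $[-1,1]$ of mean zero and positive variance. If*

$$\eta\le N^{-1}\delta^{2d+1}\qquad\text{and}\qquad\lambda\le\eta^{2d},$$

*then with probability at least $1-N^{-A}$ over the mask,*

$$1+\mathrm{MC}^d\ \ge\ N^{-\varepsilon}\mathcal M_d .$$

*(c) If $\lambda\ge N\eta^{2d+2}\delta^{-4d-2}$, then $\mathrm{MC}^{\rm tot}\le N^\varepsilon\mathcal M_d$ for every mask.*

The threshold for $N$ is uniform in $\tau,\delta,\eta,\lambda$. The hypotheses of (b) and (c) are compatible: take, for example, $\delta=1/N$, $\eta=N^{-2d-2}$ and $\lambda=\eta^{2d}$. When both hold, $\mathcal M_d$ also gives the total capacity.

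### 4.2 Scaling laws and resonances

Call the delay *non-resonant* if $\|qT\|_*\ge T/(q\log^2N)$ for all integers $1\le q\le T$. A union bound over $q$ shows that this excludes a set of ratios $T/\tau_*$ of measure $O(1/\log N)$. For large $N$, the choice $\tau_*=\sqrt2\,T$ is non-resonant.

**Corollary.** *For all parameters, $\mathcal M_d\le\min\{T^{1-3^{-d}},\delta^{-d}\}$. If $\delta=N^{-\kappa}$ with $0<\kappa\le2$, then $\mathcal M_d=N^{e_d+o(1)}$ in each case below, where $e_0=0$.*

| Delay | Exponent $e_d$ | Close to the instability |
|---|---|---|
| non-resonant | $\min\{e_{d-1}+\kappa,\ (e_{d-1}+2)/3\}$ | $1-3^{-d}$ for $\kappa\ge2/3$ |
| $\tau/T$ a fixed rational | $\min\{e_{d-1}+\kappa/2,\ (e_{d-1}+1)/2\}$ | $1-2^{-d}$ for $\kappa\ge1$ |
| $\tau_*/T$ a fixed rational | $0$ | $0$ |

*Under the hypotheses of part (b), $1+\mathrm{MC}^d$ has the same exponents, with probability tending to one.*

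*Proof.* The general bound follows from $E(\rho)\le\min\{\rho^2,\delta^{-1}\}$.

For a non-resonant delay and $q\le n\le T^{2/3}$,

$$q+\sqrt n\|qT\|_*\ge(\sqrt n\,T)^{1/2}/\log N\ge n/\log N .$$

Thus $\min\{n,T^{2/3}\}/\log N\le D(n)\le n$ for all $n$. Up to logarithmic factors, $\rho_j=\max\{\rho_{j-1}^{1/3},\delta\rho_{j-1}\}$.

If $q_0T=p_0\tau$ with fixed positive integers $p_0,q_0$, then $D(n)\le q_0+p_0\sqrt n$. For any integers $p,q$, the difference $qT-p\tau$ is either zero or at least $T/p_0$ in modulus. It follows that $\|qT\|_*\ge1$ for $1\le q\le cT$, with a small constant $c$. Hence $D(n)\asymp\sqrt n$ for $n\le T^2$, and $\rho_j\asymp\max\{\rho_{j-1}^{1/2},\sqrt\delta\,\rho_{j-1}\}$.

If $q_0T=p_0\tau_*$, then $D\le q_0$. ∎

The last two rows are in line with the simulations of [8], where the deepest losses are slightly displaced from the rational ratios. The corollary shows that this displacement changes the exponent in every degree.

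### 4.3 Universality

Take two reservoirs with the same $\delta,\tau,T$ that both satisfy the hypotheses of (b). Their values of $1+\mathrm{MC}^d$ agree up to $N^{o(1)}$, whether the input enters additively or through a parameter. Since $a$ and $b$ can be measured from the small-signal response [5], $\mathcal M_d$ can be evaluated without a model of the device.

The hypotheses of (b) for degree $d$ imply those for all lower degrees. One non-resonant reservoir close to the instability therefore attains all the optimal exponents $2/3,\,8/9,\dots,1-3^{-d}$ at once. At the level of exponents, this regime has no trade-off between linear and nonlinear memory.

## 5 Conclusions and discussion

For weak inputs, and under the conditions of the theorem, the master memory function extends to all degrees and reduces to the scalar recursion (4). No fixed degree has a capacity proportional to $N$, whatever the mask. Operating near the instability and away from resonances is optimal in every degree.

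The result is asymptotic and does not give constants or logarithmic factors. The bound on $\eta$ in (b) has not been optimized, and near the instability it asks for far weaker inputs than experiments use. Masks with nonzero mean, as in the simulations of [5], and odd nonlinearities are covered by the upper bound only. Negative feedback and strong driving are not treated.

## A Echoes and Volterra kernels

Constants $c,C>0$ do not depend on $N$ or on the mask and may change from line to line. When they occur in a hypothesis, they are arbitrary. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le C(\log N)^CY$. A quantity is *negligible* if it is smaller than every negative power of $N$ for large $N$. Exponents denoted by $C_1$ depend only on the order of the kernels involved. Put

$$n_+=\delta^{-1}\log^2N,\qquad \partial=d/dt,\qquad \nabla f(t)=f(t)-f(t-\tau_*).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

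The Green function of the linear part of (1) is the pulse train

$$G(t)=\sum_{k\ge0}b^kg_k(t-k\tau),\qquad g_k(t)=\frac{t^ke^{-t}}{k!}\mathbf 1_{t\ge0}.$$

Each $g_k$ is a unimodal probability density with maximum $g_k(k)\le(k+1)^{-1/2}$. The $k$-th pulse thus peaks at $k\tau_*$. With $\mu=\delta/(4\tau_*)$,

$$\int G=\frac1\delta,\qquad\int G(t)e^{\mu t}dt=\frac1{1-\mu-be^{\mu\tau}}\le\frac2\delta. \tag{6}$$

**Lemma 1.** *Let $1\le n\le Cn_+$ and $|t|\le CnT$.*

*(i) The pulses with $|t-k\tau_*|>\sqrt n\log^2N$ make a negligible total contribution to $G(t)$. In this range of $t$, the integral of $G$ over any interval of length $T$ is $\lesssim1$.*

*(ii) If $n\ge N^c$ and $t\ge cnT$, then $|\partial^i\nabla^jG(t)|\lesssim n^{-1/2-i/2-j}$ for fixed $i,j$. The left side is negligible if $\|t\|_*>\sqrt n\log^2N$.*

*Proof.* Put $x=t-k\tau_*$. Since $(\log g_k)'(k+x)=-x/(k+x)$,

$$g_k(k+x)\le\exp\big(-x^2/(2k+2|x|)\big).$$

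We have $k\le Cn+|x|$, so this is at most $e^{-c|x|/\sqrt n}$ for $|x|\ge\sqrt n$. Summing over $k$ gives the first claim. Since $\sqrt n\lesssim T$, only $\tilde O(1)$ pulses matter on an interval of length $T$. This proves (i).

The identity $g_k'=g_{k-1}-g_k$ gives the same tail estimate for the pulses of $\partial^i\nabla^jG$. The remaining $\tilde O(1)$ pulses have $k\asymp n$. The Fourier transform of $x\mapsto g_k(k+x)$ is $z^k/(1+\mathrm i\xi)$, where $z=e^{\mathrm i\xi}/(1+\mathrm i\xi)$. The pulse of $\partial^i\nabla^jG$ centered at $k\tau_*$ therefore has transform

$$(\mathrm i\xi)^i(bz-1)^j(bz)^{k-j}/(1+\mathrm i\xi).$$

As $|bz-1|\le\delta+\xi^2$, this pulse is bounded by

$$b^{k-j}\int|\xi|^i(\delta+\xi^2)^j(1+\xi^2)^{-(k-j)/2}d\xi\le Cn^{-1/2-i/2-j}.$$

Here we used $b^{k-j}\delta^r\le Cn^{-r}$ for $r\le j$. ∎

We now define the Volterra kernels $K_L$, indexed by nonempty finite multisets $L$ of lags. Let $\phi=G*w$ and $K_{\{l\}}(t)=\phi(t+lT)$. For $|L|\ge2$ put

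$$K_L=G*f_L,\qquad f_L=\sum_{\pi}D^{|\pi|}H(0)\,[Z_B:B\in\pi]. \tag{7}$$

The sum runs over the partitions of $L$ into at least two blocks, with repeated lags treated as distinct elements. The vector $Z_B(t)$ has components $K_B(t)$, $K_B(t-\tau)$ and a *mask component*. The mask component is $w(t+lT)$ if $B=\{l\}$, and zero otherwise.

By induction, $K_L(t)=0$ for $t\le-T\min L$. Also, by (6),

$$|K_L(t)|\le C\delta^{1-2|L|}e^{-\mu(t+T\max L)}. \tag{8}$$

In the inductive step, the exponential weight is placed on a block containing $\max L$. Consequently, on $[0,T]$ the kernels of a fixed order with $\max L\ge n_+/2$ have a negligible sum of absolute values.

Bounded solutions of (1) satisfy $s=G*(I+H(s,s(\cdot-\tau),I))$. For $\eta\le c\delta^2$, with $c$ small, the right side maps the ball $\|s\|_\infty\le2\eta/\delta$ into itself with Lipschitz constant at most $1/2$. The fixed point is smooth in $\eta$. Differentiating the equation $r$ times gives $\|\partial_\eta^rs\|_\infty\le C\delta^{1-2r}$ by induction. At $\eta=0$, multilinearity turns the differentiated equations into (7). Taylor's theorem now gives

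$$\|s-s^{[R]}\|_\infty\le C\eta^{R+1}\delta^{-2R-1},\qquad s^{[R]}=\sum_{1\le|L|\le R}K_L\prod_l\frac{(\eta u_l)^{L(l)}}{L(l)!}, \tag{9}$$

where $L(l)$ is the multiplicity of $l$. Tasks of degree above $d$ are orthogonal to $s^{[d]}$, so Bessel's inequality yields

$$\sum_{r>d}\operatorname{tr}\Sigma_r\le CN\eta^{2d+2}\delta^{-4d-2}. \tag{10}$$

A kernel becomes smooth once all of its inputs are old.

**Lemma 2.** *Let $\max L\le Cn_+$, $n\ge N^c$ and $nT\le t+T\min L\le Cn_+T$. Then for fixed $i,j$,*

$$|\partial^i\nabla^jK_L(t)|\lesssim N^{C_1}n^{-i/2-j}.$$

*The exponent $C_1$ does not depend on $i$, $j$ or $c$.*

*Proof.* For $|L|=1$, use Lemma 1(ii). For $|L|\ge2$, split $G=G_<+G_>$ with $G_>(t)=\chi(t/nT)G(t)$.

In $G_>*f_L$, let the operators act on $G_>$. Lemma 1(ii) and the Leibniz rule give $|\partial^i\nabla^jG_>|\lesssim n^{-i/2-j}$ on the range of integration. Both $\|f_L\|_\infty$ and the length of that range are at most $N^{C_1}$.

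In $G_<*f_L$, let them act on $f_L$. Only times $t'$ with $t'+T\min L\ge nT/4$ occur. At these times all mask components vanish, and the induction hypothesis applies to every factor in (7). ∎

Recent inputs act on the echoes of older ones through a local multilinear map.

**Lemma 3.** *Let $L=O\cup Y$ with $O\neq\emptyset$ and $\min O>y:=\max Y$, where $y=-1$ if $Y$ is empty. Suppose $y\le Cn_+$. For $0\le t\le T$,*

$$K_L(t)=\sum_{\{B_1,\dots,B_m\}}\int\prod_{i=1}^mK_{B_i}(t_i)\;dQ_{Y,m,t}(t_1,\dots,t_m), \tag{11}$$

*where the sum is over the partitions of $O$. The signed measure $Q_{Y,m,t}$ does not depend on $O$. It has total variation at most $N^{C_1}$ and is supported on $0\le t-t_i\le(y+1)T+\tau$. Outside a set of negligible variation,*

$$t-t_i=k_i\tau_*+x_i,\qquad k_i\in\mathbb Z,\quad 0\le k_i\lesssim y+2,\quad|x_i|\lesssim\sqrt{y+2}.$$

*Proof.* If $Y$ is empty, take the point mass at $t$ for $m=1$ and zero otherwise.

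In general, iterating (7) writes $K_L$ as a sum over rooted trees with leaves $L$. Stop at the maximal subtrees whose leaves all lie in $O$. Their leaf sets form a partition $B_1,\dots,B_m$ of $O$, and summing over them gives the factors $K_{B_i}$. The family of remaining trees, with the $B_i$ as labelled leaves, depends only on $Y$ and $m$. Its integrals define $Q_{Y,m,t}$.

Each remaining internal vertex has a descendant in $Y$, so its time is at least $-yT$. At such times the mask components of the lags in $O$ vanish. The bound on the variation follows from (6). Finally, $t-t_i$ is a sum of at most $|L|$ arguments of $G$, each at most $(y+1)T$, and at most $|L|$ delays $\tau=\tau_*-1$. Lemma 1(i) gives the last claim. ∎

## B Derivation of the upper bound

**Proposition 4.** *Fix $d,A,\varepsilon$ and let $\eta\le N^{-1/A}\delta^2$. For large $N$ and every mask, there is a subspace $V_d\subset\mathbb R^N$ with*

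$$\dim V_d\le N^\varepsilon\mathcal M_d,\qquad\sum_{\deg\psi=d}\operatorname{dist}(\mathbf c_\psi,V_d)^2\le N^{-A}.$$

*Proof.* We choose an order $R\ge d$, then a small $\sigma>0$, and then a large integer $J$.

By (9) and Bessel's inequality, for large $R$ we may replace $s$ by $s^{[R]}$ at a total squared error of at most $N^{-A-1}$. Write $\psi=\prod_{j=1}^p\mathcal P_{d_j}(u_{l_j})$ with $l_1>\dots>l_p$ and $d_j\ge1$. Fix $p\le d$ and the $d_j$. By (8), we may discard the tasks with $l_1\ge n_+/2$, and also the kernels with $\max L>l_1+n_+$. It remains to approximate the vectors

$$\mathbf c=\sum_{|L|\le R,\ \max L\le l_1+n_+}a_L\,\big(K_L(i\theta)\big)_{i\le N},\qquad a_L=\prod_l\frac{\eta^{L(l)}}{L(l)!}\,\mathbb E\big[u^{L(l)}\mathcal P_{d(l)}(u)\big]. \tag{12}$$

Here $|a_L|\le1$, and $a_L=0$ unless $L$ contains every $l_j$.

Use the gaps $h_j=l_j-l_{j+1}$, with $l_{p+1}=-1$, as coordinates. Restrict them to a dyadic box $h_j\in[\nu_j,2\nu_j)$ with $\nu_j\le n_+$. There are $\tilde O(1)$ such boxes. Put $n_j=\nu_j+\dots+\nu_p$, so that $l_j\ge n_j-1$. An error is called *admissible* if it is $\lesssim N^{C_1-J\sigma/2}$.

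**Step 1: interpolation in one gap.** We claim that there is a set of $\tilde O(N^{2\sigma}D(\nu_j))$ values of $h_j$, independent of the other gaps, with the following property. Up to an admissible error, $\mathbf c$ at any $h_j$ is a combination of its values at $J$ or fewer points of this set, with coefficients in $[-1,1]$.

Write $\nu=\nu_j$. If $D(\nu)>N^{-2\sigma}\nu$, take all $\nu$ values. Otherwise, $D(\nu)=q+\sqrt\nu\,|\xi|$, where $qT=k\tau_*+\xi$ and $0\le k\le Cq$. In particular $q\le N^{-2\sigma}\nu$. Let $\Delta_q$ be the forward difference of step $q$ in $h_j$. We show that within the box

$$|\Delta_q^J\mathbf c|\lesssim N^{C_1}\big(D(\nu)/\nu\big)^J. \tag{13}$$

In a term of (12), the lags of $L$ strictly between $l_{j+1}$ and $l_j$ divide $h_j$ into subgaps $\gamma_1,\dots,\gamma_r$ with $r\le R$. One of them is at least $\nu/R$. Hence

$$1=\sum_{i=1}^r\chi(R\gamma_i/\nu)\prod_{i'<i}\big(1-\chi(R\gamma_{i'}/\nu)\big).$$

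Insert this identity. In its $i$-th term, hold fixed the multiplicities and all spacings of $L$ other than $\gamma_i$, so that $\gamma_i=h_j-\text{const}$. Extend the term by zero to $\gamma_i\le0$. This writes $\mathbf c$ as a sum of at most $N^{C_1}$ functions of $h_j$. Each is a bounded constant times $\chi(R\gamma_i/\nu)K_L$.

Apply Lemma 3, cutting $L$ at the subgap $\gamma_i$. Increasing $h_j$ by $q$ leaves $Y$, and hence the measures, unchanged. It replaces each old factor $K_B(t)$ by $K_B(t+qT)$. Now

$$f(t+qT)-f(t)=\int_0^\xi\partial f(t+x)\,dx+\sum_{m=1}^k\nabla f(t+\xi+m\tau_*).$$

Because of the cutoff, only $\gamma_i\ge\nu/(8R)$ occurs in a nonzero $J$-fold difference. Lemma 2 therefore applies with $n\asymp\nu$. Each difference that falls on an old factor gains $|\xi|/\sqrt\nu+k/\nu\le CD(\nu)/\nu$. Each difference that falls on the cutoff gains $Cq/\nu$. The Leibniz rule proves (13).

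Divide the integers in $[\nu,2\nu)$ into $O(N^\sigma D(\nu))$ progressions of step $q$, each with at most $2N^{-\sigma}\nu/D(\nu)$ terms. By (13) and Newton's difference formula, on each progression $\mathbf c$ is within $\tilde O(N^{C_1-J\sigma})$ of a polynomial of degree less than $J$. Choose $J$ points of the progression that maximize the modulus of the Vandermonde determinant, or all points if there are fewer. The Lagrange coefficients then lie in $[-1,1]$. This proves the claim.

**Step 2: resolution of the old inputs.** Fix $k\ge1$ and $l_{k+1},\dots,l_p$. We claim that, as $h_1,\dots,h_k$ vary, $\mathbf c$ stays within an admissible distance of a subspace of dimension $\tilde O(N^{C_1\sigma}T/\sqrt{n_k})$.

If $n_k<2N^{(R+1)\sigma}$, take all of $\mathbb R^N$. Otherwise put $y_i=n_kN^{-i\sigma}/2$. Each $L$ misses one of the intervals $(y_{i+1},y_i]$ with $0\le i\le R$. Take the least such $i$. Split $L$ into the part $O$ above $y_i$ and the part $Y$ at or below $y_{i+1}$. Then $O$ contains $l_1,\dots,l_k$.

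For given $i$, minimality is a condition on $O$ alone. The multiset $Y$ is restricted only by $Y\subset[0,y_{i+1}]$ and $|Y|\le R-|O|$. The coefficient $a_L$ factors into an old and a recent part, and the recent part does not depend on $l_1,\dots,l_k$. We may therefore sum over $Y$ first in (11). It follows that $\mathbf c$ is a combination, with bounded coefficients, of at most $N^{C_1}$ vectors

$$t\mapsto\int K_{B_1}(t_1)\cdots K_{B_m}(t_m)\,d\bar Q_t. \tag{14}$$

The measures $\bar Q_t$ belong to boundedly many families, indexed by $i$, $|O|$ and $m$. These families do not depend on $l_1,\dots,l_k$.

Fix one family and cut $[0,T]$ into windows of length $\sqrt{y_{i+1}}$. Consider the window starting at $t_0$. After removing negligible variation from $\bar Q_t$, every argument in (14) has the form

$$t_0-k'\tau_*+x,\qquad k'\in\mathbb Z,\quad 0\le k'\lesssim y_{i+1},\quad|x|\lesssim\sqrt{y_{i+1}}.$$

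This representation is unique, since $|x|\lesssim N^{1-\sigma/2}$. On this set Lemma 2 applies with $n=y_i/2$. Use Taylor's formula in $x$ and Newton's formula in $k'$. They approximate each $K_{B_r}$ by a polynomial of degree less than $J$ in each variable, with error

$$\lesssim N^{C_1}(y_{i+1}/y_i)^{J/2}=N^{C_1-J\sigma/2}.$$

By multilinearity, the restriction of (14) to the window lies within an admissible distance of the span of $J^{2R}$ fixed vectors. Summing over windows and families gives dimension $O(T/\sqrt{y_{R+1}})$, as claimed.

**Step 3: counting.** Let $k$ be the largest index in $\{1,\dots,p\}$ with $\sqrt{n_k}\ge\rho_k$, and let $k=0$ if there is none. For $j>k$ we have $n_j\lesssim\min\{\rho_j^2,\delta^{-1}\}$, and hence $D(\nu_j)\lesssim E(\rho_j)$.

Apply Step 1 successively to $h_{k+1},\dots,h_p$. If $k\ge1$, apply Step 2 to each selected tuple. Up to an admissible error, all vectors of the box lie in a subspace of dimension

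$$\lesssim N^{C_1\sigma}\,\frac T{\rho_k}\prod_{j=k+1}^pE(\rho_j)=N^{C_1\sigma}\mathcal M_p\le N^{C_1\sigma}\mathcal M_d .$$

Let $V_d$ be the sum of these subspaces over all boxes and degree patterns. Choose $\sigma$ with $C_1\sigma<\varepsilon$. At most $N^{C_1}$ tasks are involved, so a large $J$ makes the total error small enough. ∎

*Proof of parts (a) and (c).* The eigenvalues of $\Sigma_d$ after the largest $\dim V_d$ sum to at most $N^{-A}\le\lambda$. Since $\Sigma\ge\Sigma_d$,

$$\mathrm{MC}^d\le\operatorname{tr}\big[\Sigma_d(\Sigma_d+\lambda)^{-1}\big]\le\dim V_d+1.$$

This gives (a) after decreasing $\varepsilon$. For (c), apply (a) to the degrees $1,\dots,d$. By (10), the higher degrees together contribute at most a constant. ∎

## C Derivation of the lower bound

Assume the hypotheses of (b). We may suppose that $\mathcal M_d\ge N^\varepsilon$. Since $E(x\rho)\le x^2E(\rho)$ for $x\ge1$, Eq. (4) gives $E(\rho_{j-1})\le E(\rho_j)^3$. Hence $\mathcal M_d\le E(\rho_d)^{3^d}$. With $\sigma=3^{-d}\varepsilon/(d^2+3)$, we obtain

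$$E(\rho_j)\ge E(\rho_d)\ge N^{(d^2+3)\sigma}\qquad(j\le d). \tag{15}$$

In this appendix, put $n_j=\lceil N^{-j\sigma}\min\{\rho_j^2,\delta^{-1}\}\rceil$. Then

$$n_d\ge N^\sigma,\qquad n_{j+1}\le2N^{-\sigma}n_j,\qquad\delta n_1\le2N^{-\sigma},\qquad D(n_j)\ge N^{-d\sigma}E(\rho_j). \tag{16}$$

We use only the tasks $3^{d/2}u_{l_1}\cdots u_{l_d}$ with $l_j\in[n_j,2n_j)$. Let $\mathcal L$ be the family of their lag sets.

### C.1 Factorization of the kernels

**Lemma 5.** *Outside an event of negligible probability, for all $L\in\mathcal L$ and $0\le t\le T$,*

$$K_L(t)=\beta_L\Big[\prod_{j=1}^d\phi(t+l_jT)+\tilde O\Big(N^{-\sigma/2}\prod_{j=1}^dn_j^{-1/4}\Big)\Big],$$

*where $\beta_L$ does not depend on $t$ and $|\beta_L|\ge c$.*

*Proof.* By Hoeffding's inequality and a union bound, we may assume that $|\int_Xw|\le\sqrt{1+|X|}\,\log N$ for every interval $X$. Integration by parts then gives

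$$\Big|\int_Xwf\Big|\lesssim\sqrt{1+|X|}\,\big(\sup\nolimits_X|f|+\operatorname{Var}_Xf\big), \tag{17}$$

where $\operatorname{Var}$ denotes total variation. The rest of the proof is deterministic.

Let $f$ vanish for $t<-l_jT$, and put $z=l_j+t/T$. We say that $f$ has *size $S$ at level $j$* if, for $t\le T$ and every fixed $c>0$,

$$|f|\lesssim S\Big(\frac{n_j}{1+z}\Big)^{1/4}\ \ (z\ge0),\qquad\sqrt{n_j}\,|\partial f|+n_j|\nabla f|\lesssim S\ \ (z\ge cn_j).$$

*Rule 1. If $f$ has size $S$ at level $j$, then $G*f$ has size $n_jS$.*

Indeed, Lemma 1(i) gives $|G*f|\lesssim S\sum_{m\le3n_j}(n_j/m)^{1/4}\lesssim n_jS$. For the derivative and the difference, split $G$ as in Lemma 2, with $n=cn_j$. For the first piece use $\|G_<\|_1\lesssim n_j$. For the second, Lemma 1(ii) shows that $\sqrt{n_j}|\partial G_>|+n_j|\nabla G_>|$ has integral $\lesssim1$ over each clock cycle involved.

*Rule 2. If $|U|+\sqrt{n_j}|\partial U|\lesssim S$ on the support of $w(\cdot+l_jT)$, then $G*\big(Uw(\cdot+l_jT)\big)$ has size $n_j^{-1/4}S$ at level $j$.*

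By Lemma 1(i), only $\tilde O(1)$ pulses contribute, each on an interval of length $\lesssim\sqrt{1+z}$. On that interval, the product of the pulse and $U$ has supremum and variation $\lesssim S(1+z)^{-1/2}$. Now (17) gives the first bound. For the second, argue in the same way with $\sqrt{n_j}\,\partial G$ and $n_j\nabla G$, using Lemma 1(ii).

Put $\omega_i=n_i$ in case (A) and $\omega_i=1$ in case (B). For nonempty $B\subset\{1,\dots,d\}$, write $K_B$ for the kernel with lags $\{l_i:i\in B\}$. We show by induction that $K_B$ has size

$$S_B=\prod_{i\in B}n_i^{-1/4}\prod_{i\in B,\ i\ne\min B}\omega_i$$

at level $j=\max B$. For singletons this is Rule 2.

Consider a partition $\pi$ in (7), and put

$$S_\pi=\prod_{B'\in\pi}S_{B'}=S_B\prod_{B'\in\pi,\ \min B\notin B'}\omega_{\min B'}^{-1}.$$

The source vanishes for $t<-l_jT$. At later times, every block not containing $j$ satisfies both size bounds at its own level, and its mask component vanishes. By Rule 1, the terms without a mask component contribute size $n_jS_\pi$. In case (B) they carry an additional factor $\delta$. By Rule 2, the terms containing $w(t+l_jT)$ contribute size $S_\pi$.

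By (16), all these contributions have size $S_B$, which completes the induction. Moreover, all of them have size $N^{-\sigma}S_B$, except for terms of the partition $\{B\setminus\{j\},\{j\}\}$. The exceptional terms are those without a mask component in case (A), and the one with a mask component in case (B).

It remains to evaluate these terms for $B=\{1,\dots,j\}$ and $t\in[0,T]$. Put $K'=K_{\{1,\dots,j-1\}}$ and $S'=S_{\{1,\dots,j-1\}}$. The times $t'$ that matter in the convolution satisfy $t-t'=k\tau_*+x$, with $k\lesssim n_j$ and $|x|\lesssim\sqrt{n_j}$. The size bounds at level $j-1$ show that $K'(t')$ and $K'(t'-\tau)$ differ from $K'(t)$ by $\tilde O(N^{-\sigma/2}S')$. The same bound holds for the variation of $K'$ across a pulse. By the estimates in the proofs of the two rules, we may replace $K'$ by the constant $K'(t)$, at an error $\tilde O(N^{-\sigma/2}S_B)$.

In case (B), what remains is $\beta K'(t)\phi(t+l_jT)$.

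In case (A), what remains is

$$K'(t)\big[(H_{xx}+H_{xy})\,(G*\phi)(t+l_jT)+(H_{xy}+H_{yy})\,(G*\phi)(t+l_jT-\tau)\big].$$

The identities $g_k*g_m=g_{k+m+1}$ and $(k+1)g_{k+1}(x)=xg_k(x)$ give

$$(G*G)(v)=\sum_kb^k\,(v-k\tau)\,g_k(v-k\tau).$$

For $v\asymp n_jT$, the factor $v-k\tau$ equals $v/\tau_*+\tilde O(\sqrt{n_j})$ on the contributing part of each pulse. Its variation there is $\tilde O(\sqrt{n_j})$. Hence (17) yields

$$(G*\phi)(v)=\frac v{\tau_*}\phi(v)+\tilde O(n_j^{1/4}).$$

Rule 2 also gives $\phi(t+l_jT-\tau)=\phi(t+l_jT)+\tilde O(n_j^{-3/4})$. The main term is therefore $\beta(l_jT/\tau_*)K'(t)\phi(t+l_jT)$, with error $\tilde O(n_j^{-1/2}S_B)$.

Induction on $j$ proves the lemma. In case (A), $\beta_L=\prod_{j\ge2}(\beta l_jT/\tau_*)$, and in case (B), $\beta_L=\beta^{d-1}$. In both cases $|\beta_L|\asymp\prod_{j\ge2}\omega_j$. ∎

### C.2 Correlations between virtual nodes

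For readout times $t,t'\in\{\theta,\dots,N\theta\}$, put

$$\Gamma_j(t,t')=n_j^{-1/2}\sum_{l=n_j}^{2n_j-1}\phi(t+lT)\phi(t'+lT),\qquad\Gamma(t,t')=\prod_{j=1}^d\Gamma_j(t,t').$$

We write $\|\cdot\|_F$ for the Frobenius norm. We need the following form of the Hanson–Wright inequality [18, Theorem 1.1]. If the $w_i$ are independent, centered and bounded by $1$, then for every matrix $\mathsf A$ and every $x\ge1$,

$$\mathbb P\big(|\mathbf w^T\mathsf A\mathbf w-\mathbb E\,\mathbf w^T\mathsf A\mathbf w|>x\|\mathsf A\|_F\big)\le2e^{-cx}.$$

**Lemma 6.** *Outside an event of negligible probability,*

$$\operatorname{tr}\Gamma\gtrsim N,\qquad\|\Gamma\|_F^2\lesssim N^{2+d^2\sigma}/\mathcal M_d .$$

*Proof.* Fix $j$, and put $n=n_j$ and $h=3\sqrt n\log^2N$. For large $N$, we have $h\le\rho_j$ and $h<\tau_*/2$. Write $\phi(t+lT)=\langle v_{l,t},\mathbf w\rangle$, where

$$v_{l,t}(i)=\int_{(i-1)\theta}^{i\theta}G(t+lT-x)\,dx\ \ge0.$$

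By Lemma 1, the entries of $v_{l,t}$ are $\lesssim n^{-1/2}$ and their sum is $\lesssim1$. Thus $\langle v_{l,t},v_{l',t'}\rangle\lesssim n^{-1/2}$. This inner product is negligible unless $\|t-t'+(l-l')T\|_*\le h$.

*Means.* It follows that $\mathbb E\Gamma_j(t,t')\lesssim1$, and that this mean is negligible if $\|t-t'\|_*>\rho_j$. For the diagonal, note that $\sum_{l,i}v_{l,t}(i)$ is the integral of $G$ over an interval of length $nT$. This is at least $cn$, because $\delta n\to0$. Up to a negligible amount, the sum is carried by $\tilde O(n^{3/2})$ entries. The Cauchy–Schwarz inequality gives $\sum_l|v_{l,t}|^2\gtrsim\sqrt n$, and so $\mathbb E\Gamma_j(t,t)\gtrsim1$.

*Fluctuations.* We have $\Gamma_j(t,t')=\mathbf w^T\mathsf A\mathbf w$ with $\mathsf A=n^{-1/2}\sum_lv_{l,t}v_{l,t'}^T$. Hence

$$\|\mathsf A\|_F^2=\frac1n\sum_{l,l'}\langle v_{l,t},v_{l',t}\rangle\langle v_{l,t'},v_{l',t'}\rangle\lesssim\frac Mn,\qquad M=\#\{m\in\mathbb Z:|m|\le n,\ \|mT\|_*\le h\}.$$

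The number $M$ counts the points of the lattice $\{(m,mT-k\tau_*):m,k\in\mathbb Z\}$ in $[-n,n]\times[-h,h]$. This lattice has determinant $\tau_*$.

If these points are not collinear, Pick's theorem gives $M\le2+8nh/\tau_*$. If they are collinear and $M>1$, they are multiples of one vector $(q,\xi)$, with $q\ge1$ and $|\xi|=\|qT\|_*$. Then $M\le1+2\min\{n/q,h/|\xi|\}\lesssim n/D(n)$.

Using (16) and $\sqrt n/T\le\rho_j/\rho_{j-1}$, we obtain in all cases

$$\|\mathsf A\|_F^2\lesssim\frac1{D(n)}+\frac{\sqrt n}T\lesssim\frac{N^{d\sigma}}{E(\rho_j)}.$$

By (15), the last expression is at most $N^{-\sigma}$. Apply the Hanson–Wright inequality with $x=\log^2N$ and take a union bound. For all $j,t,t'$ we get $\Gamma_j(t,t)\gtrsim1$, $|\Gamma_j(t,t')|\lesssim1$, and

$$\Gamma_j(t,t')^2\lesssim N^{d\sigma}/E(\rho_j)\qquad\text{if }\|t-t'\|_*>\rho_j .$$

The bound on the trace follows. For the norm, classify the pairs $(t,t')$ by the largest $k\in\{0,\dots,d\}$ with $\|t-t'\|_*\le\rho_k$. Class $k$ contains $O(N\rho_k)$ pairs. By (4), it contributes

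$$\lesssim N\rho_k\,N^{d^2\sigma}\prod_{j>k}E(\rho_j)^{-1}=N^{1+d^2\sigma}\rho_d$$

to $\|\Gamma\|_F^2$. Since $\rho_d=T/\mathcal M_d$, this proves the lemma. ∎

### C.3 Proof of part (b)

Let $\mathsf K$ be the matrix with entries $K_L(t)$, whose rows are indexed by the readout times and whose columns are indexed by $L\in\mathcal L$. Define $\tilde{\mathsf K}$ and $\mathsf P$ by

$$\tilde{\mathsf K}_{t,L}=\frac{K_L(t)}{\beta_L}\prod_jn_j^{-1/4},\qquad\mathsf P_{t,L}=\prod_jn_j^{-1/4}\phi(t+l_jT).$$

Then $\mathsf P\mathsf P^T=\Gamma$, and Lemma 5 gives $\|\tilde{\mathsf K}-\mathsf P\|_F^2\lesssim N^{1-\sigma}$.

Put $r=\lfloor N^{-(d^2+1)\sigma}\mathcal M_d\rfloor$. For every orthogonal projection $\Pi$ of rank $r$, Lemma 6 gives

$$\|(1-\Pi)\mathsf P\|_F^2\ge\operatorname{tr}\Gamma-\sqrt r\,\|\Gamma\|_F\gtrsim N.$$

The same lower bound therefore holds for $\tilde{\mathsf K}$. Undoing the normalization of the columns gains a positive power of $N$, so $\|(1-\Pi)\mathsf K\|_F^2\ge N$. Since $\mathsf K$ has $N$ rows, at least $r$ of its singular values are $\ge1$. Hence there is an $r$-dimensional subspace $W_0\subset\mathbb R^N$ on which $|\mathsf K^T\mathbf x|\ge|\mathbf x|$.

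The responses of lower degree are much stronger than that of degree $d$, so the readout must cancel them. Take $V_1,\dots,V_{d-1}$ from Proposition 4, with $\sigma$ in place of $\varepsilon$. By (15),

$$\dim(V_1+\dots+V_{d-1})\le dN^\sigma\mathcal M_d/E(\rho_d)\le r/2.$$

Thus $W=W_0\cap(V_1+\dots+V_{d-1})^\perp$ has dimension at least $r/2$.

Let $\mathbf x\in W$ be a unit vector. The task with lag set $L\in\mathcal L$ has inner product $3^{-d/2}\eta^dK_L$ with $s^{[d]}$. By (9), Bessel's inequality and $\eta\le N^{-1}\delta^{2d+1}$,

$$(\mathbf x^T\Sigma_d\mathbf x)^{1/2}\ge3^{-d/2}\eta^d|\mathsf K^T\mathbf x|-C\sqrt N\,\eta^{d+1}\delta^{-2d-1}\ge c\,\eta^d .$$

On the other hand, Proposition 4, Eq. (10) and $N^{-A}\le\lambda\le\eta^{2d}$ give

$$\mathbf x^T(\Sigma-\Sigma_d+\lambda)\mathbf x\le dN^{-A}+C\eta^{2d}/N+\lambda\le C\eta^{2d}.$$

Therefore $\mathbf x^T\Sigma_d\mathbf x\ge c\,\mathbf x^T(\Sigma+\lambda)\mathbf x$ on $W$. By the min–max principle, the matrix $(\Sigma+\lambda)^{-1/2}\Sigma_d(\Sigma+\lambda)^{-1/2}$ has at least $r/2$ eigenvalues that are $\ge c$. Its trace is $\mathrm{MC}^d$. Since $(d^2+1)\sigma<\varepsilon$, we conclude that for large $N$

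$$\mathrm{MC}^d\ge cr/2\ge N^{-\varepsilon}\mathcal M_d .\qquad∎$$
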